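# Small Barrier Slopes Destroy Global Stability of Minimum-Phase Linear Safety Filters of Relative Degree at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lowering the class-$\mathcal K$ slopes of a control barrier function makes a safety filter more cautious. This paper asks how far they can be lowered without losing global stability. We consider a linear system with a fixed stabilising gain and one affine, minimum-phase constraint of relative degree at least three that holds strictly at the origin. For every such loop, once three slopes are small enough, with the others below a given bound, some safe trajectory switches the filter for ever and does not converge to the origin. Two small slopes do not suffice in general. For full relative degree $n\ge3$ and slopes proportional to a small parameter $\rho$, we construct an attracting periodic orbit inside the safe set. Its peak grows like $\rho^{2-n}$ and its period like $\rho^{-1}\log(1/\rho)$, with explicit leading constants. Each nonzero state that is safe for every $\rho$ is attracted to this orbit when $\rho$ is small enough. The results apply to a flexible two-mass benchmark, in a range of slopes previously reported to be stable.

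## I. Introduction

A safety filter based on a control barrier function changes a nominal input as little as possible while keeping a set forward invariant [2]. For a constraint of relative degree $r$, the high-order construction [3] with linear class-$\mathcal K$ functions has $r$ tuning parameters, called slopes. Small slopes force the state to approach the constraint slowly, so they are the natural choice for a cautious design.

Such filters can create equilibria, limit cycles and unbounded trajectories [4]. With a linear plant and one affine constraint, the closed loop switches between a nominal and a filtered mode. Mestres, Mousavi and Ames [5] proved global exponential stability when these modes share a quadratic Lyapunov function. For full relative degree, Lawan, Carrasco and Su [1] characterised this property by a positive-real condition on the ratio of the nominal and barrier polynomials. They applied the condition to the two-mass system of Marchese *et al.* [6], which diverges for large slopes, and reported that it holds below a critical slope. This suggests that lowering the slopes is harmless.

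The closest result on that question is due to Kiss *et al.* [7]. They proved that two Hurwitz modes imply global exponential stability in the plane. They also found numerically a stable limit cycle in one three-state system whose filtered mode is much slower than its nominal mode. To our knowledge, no earlier result says which loops are vulnerable to small slopes. We show that all stable minimum-phase loops of relative degree at least three are, provided that the constraint holds strictly at the origin.

The number three has a classical precedent. Fuller [8] and Sussmann and Yang [9] showed that saturated linear feedback cannot globally stabilise three or more integrators, and a slowly tuned filter resembles an integrator chain with one-sided saturation. Their theorems do not apply here, because both modes are Hurwitz. Chains of lags under negative feedback can also oscillate [10], but that result assumes an unstable equilibrium, whereas the origin here remains locally exponentially stable.

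For a fixed stabilising gain and one affine constraint, the contributions are:

1. For a minimum-phase constraint of relative degree $r\ge3$ that holds strictly at the origin, we prove that three sufficiently small slopes rule out global attractivity. The threshold depends only on the nominal loop and on an upper bound for the other slopes. The number three is sharp.
2. For such a constraint with $r=n$ and a small common scale of the slopes, we construct an attracting limit cycle, find its asymptotic peak and period, and identify a large set of states that it attracts.
3. For $r=n$ and slopes below the nominal decay rate, we show that all solutions are bounded, and that the origin is globally exponentially stable if it lies on the constraint boundary.
4. We show that the two-mass example oscillates for all sufficiently small common slopes.

## II. Preliminaries

### A. Notation

We write $a_+=\max\{a,0\}$ and $D=d/dt$, and $e_i$ is the $i$-th coordinate vector. Inequalities between vectors or matrices are entrywise. For functions on $[0,\infty)$, $f*g$ is the convolution and $\hat f$ the Laplace transform. The letter $C$ denotes a positive constant that may change from line to line.

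### B. Safety Filters for Linear Systems

Let $\dot x=Ax+Bu$ with $x\in\mathbb R^n$, and let $h_0(x)=c^\top x+d$ have relative degree $r$. Thus $c^\top A^iB=0$ for $i\le r-2$ and $\Lambda:=c^\top A^{r-1}B\ne0$. Given slopes $\alpha_1,\dots,\alpha_r>0$, put

$$\varphi_i(s)=\prod_{l\le i}(s+\alpha_l),\qquad \varphi=\varphi_r,\qquad h_i=\dot h_{i-1}+\alpha_ih_{i-1}\quad(1\le i<r).$$

The safe set is $\mathcal C=\{x:h_0(x),\dots,h_{r-1}(x)\ge0\}$. For a nominal gain $K$ and a weight $G\succ0$, the filter minimises $\|u+Kx\|_G$ subject to $\dot h_{r-1}+\alpha_rh_{r-1}\ge0$.

Set $A_0=A-BK$ and $b=BG^{-1}\Lambda^\top/(\Lambda G^{-1}\Lambda^\top)$. Then $c^\top A_0^ib$ equals $0$ for $i\le r-2$ and $1$ for $i=r-1$, and $h_i(x)=c^\top\varphi_i(A_0)x+\varphi_i(0)d$. The closed loop is [5, Sec. II]

$$\dot x=A_0x+b\,(-\eta(x))_+,\qquad \eta(x)=c^\top\varphi(A_0)x+\varphi(0)d. \tag{1}$$

This vector field is globally Lipschitz and leaves $\mathcal C$ forward invariant. The filter is *active* when $\eta<0$, and the filtered mode is $\widetilde A=A_0-bc^\top\varphi(A_0)$. Along solutions, the slack in the barrier inequality is

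$$\dot h_{r-1}+\alpha_rh_{r-1}=\sigma:=\eta_+ . \tag{2}$$

Define $p(s)=\det(sI-A_0)$ and $z(s)=c^\top\operatorname{adj}(sI-A_0)\,b$. Both are monic and independent of the slopes, and $z$ has degree $n-r$.

**Assumption 1.** $d>0$.

**Assumption 2.** The polynomials $p$ and $z$ are Hurwitz. That is, the gain is stabilising and the constraint is minimum phase.

If $r=n$, then $z=1$, and

$$\zeta(x)=(h_0(x),\,c^\top Ax,\dots,c^\top A^{n-1}x)^\top$$

is an affine change of coordinates [1, Sec. III]. The Cayley–Hamilton theorem gives $p(D)y=(-\eta)_+$ for $y=c^\top x$. By (2), the closed loop is then equivalent to

$$\min\{p(D)y,\ \varphi(D)(y+d)\}=0. \tag{3}$$

System (1) is invariant under a common positive scaling of $x$ and $d$, and under permutations of the slopes. We therefore label the slopes so that $\alpha_1\le\dots\le\alpha_r$. The set $\mathcal C$ does depend on their order, but our statements about $\mathcal C$ hold for every order.

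### C. Chains of First-Order Lags

For $1\le j\le r$, let $f_j$ be the impulse response of $\prod_{i\ge j}(s+\alpha_i)^{-1}$, and put $f_{r+1}=0$. Then $\dot f_j=f_{j+1}-\alpha_jf_j$ for $t>0$.

**Lemma 1.** *For $t>0$, the value $f_j(t)$ is nonincreasing in each slope, and*

$$\frac{t^{r-j}e^{-\alpha_rt}}{(r-j)!}\le f_j(t)\le t^{r-j},\qquad f_{j+1}(t)\le\frac{r-j}{t}f_j(t).$$

*As functions of $t$, $e^{\alpha_jt}f_j(t)$ is nondecreasing and $t^{-(r-j)}e^{\alpha_jt}f_j(t)$ is nonincreasing.*

*Proof.* Rescaling the variables in the convolution of exponentials gives the Hermite–Genocchi formula

$$f_j(t)=t^{r-j}\int_\Delta\exp\Big(-t\sum_{i\ge j}\theta_i\alpha_i\Big)d\theta,$$

where the simplex $\Delta=\{\theta\ge0:\sum\theta_i=1\}$ has measure $1/(r-j)!$. This yields monotonicity in the slopes and the two-sided bound. The last claim follows from $\sum\theta_i\alpha_i\ge\alpha_j$. Since $D(e^{\alpha_jt}f_j)=e^{\alpha_jt}f_{j+1}\ge0$, the function $e^{\alpha_jt}f_j$ is nondecreasing. Differentiating $t^{-(r-j)}e^{\alpha_jt}f_j$ gives the bound on $f_{j+1}$. ∎

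## III. Loss of Global Stability

This section treats every relative degree $r\ge3$. We reduce the closed loop to a scalar integral equation for the slack $\sigma$. We then show that, for small slopes, each sufficiently large pulse of $\sigma$ forces a later one.

### A. The Return Difference in the Time Domain

For $r=n$, the function $1+\hat g$ in the next lemma is the return difference that [1] studies on the imaginary axis. We use its impulse response.

**Lemma 2.** *Suppose Assumption 2 holds and $d\ge0$. Let $\kappa=p(0)/z(0)>0$ and $x_e=\kappa dA_0^{-1}b$. Then $\widetilde A$ has characteristic polynomial $\varphi z$, and $h_i(x_e)=0$ for $0\le i<r$. Every solution of (1) satisfies*

$$\dot x=\widetilde A(x-x_e)+b\sigma,\qquad \eta=\eta^0-g*\sigma,\qquad 1+\hat g=\frac{p}{\varphi z}, \tag{4}$$

*where $\eta^0(t)=\kappa d+c^\top\varphi(A_0)e^{\widetilde At}(x(0)-x_e)$.*

*Proof.* The matrix $(\varphi(s)I-\varphi(A_0))(sI-A_0)^{-1}$ is a monic polynomial of degree $r-1$ in $A_0$. Multiplying it by $c^\top$ and $b$ gives

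$$1+c^\top\varphi(A_0)(sI-A_0)^{-1}b=\varphi z/p.$$

The matrix determinant lemma now gives $\det(sI-\widetilde A)=\varphi z$.

Next, $c^\top x_e=-d$ and $A_0x_e=\kappa db$, so $h_i(x_e)=0$ and $\eta(x_e)=\kappa d$. The affine field $A_0x-b\eta(x)$ therefore vanishes at $x_e$. Since $(-\eta)_+=\sigma-\eta$, the first equation in (4) follows. Variation of constants gives the second, with $g(t)=-c^\top\varphi(A_0)e^{\widetilde At}b$. The determinant lemma gives the third. ∎

Thus both modes are Hurwitz. The state $x_e$ lies on the constraint boundary, belongs to $\mathcal C$, and does not depend on the slopes.

**Lemma 3.** *Suppose Assumption 2 holds, $r\ge3$ and $M>0$. There are $\varepsilon_0\in(0,1]$, an integer $\tau_0\ge1$ and $C_1\ge1$, depending only on $p,z,M$, with the following property. If $\alpha_3\le\varepsilon_0$ and $\alpha_r\le M$, then, with $g_1:=\dot g+\alpha_1g$:*

1. *$|g(0)|\le C_1$, and $|g_1|+\kappa f_2\le C_1$ on $[0,\tau_0]$;*
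2. *$\frac\kappa2f_2\le g_1\le2\kappa f_2$ on $[\tau_0,\infty)$;*
3. *$f_2(t)\ge te^{-\alpha_3t}/C_1$ for $t\ge1$.*

*Proof.* Put $R=p/z$. By (4), $\hat g_1$ is the strictly proper part of

$$R\hat f_2=R(-\alpha_2)\hat f_2+R_1\hat f_3,\qquad R_1(s)=\frac{R(s)-R(-\alpha_2)}{s+\alpha_2}.$$

The poles of $R$ are fixed and stable. By partial fractions, there is $\gamma>0$ such that, uniformly for $\alpha_3\le\gamma$, we can write $R_1=P+\hat k$. Here $P$ is a polynomial of degree $r-1$ with bounded coefficients, and $|k(t)|\le Ce^{-2\gamma t}$.

The strictly proper part of $P\hat f_3$ is the transform of $P(D)f_3$. Because $\alpha_r\le M$, this is a combination of $f_3,\dots,f_r$ with bounded coefficients. Also $e^{-2\gamma t}*e^{-\alpha_3t}\le e^{-\alpha_3t}/\gamma$, so $|k*f_3|\le Cf_3$. Hence

$$|g_1-R(-\alpha_2)f_2|\le C(f_3+\dots+f_r).$$

By Lemma 1, the right-hand side is uniformly bounded on bounded intervals and is at most $Cf_2(t)/t$ for $t\ge1$. Since $R(0)=\kappa$, taking $\varepsilon_0$ small and $\tau_0$ large gives claim 2 and the second part of claim 1. The value $g(0)$ is the coefficient of $s^{n-1}$ in $p-\varphi z$, so it is bounded too.

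Finally, monotonicity in the slopes gives $f_2(t)\ge e^{-\alpha_3t}\psi(t)$, where $\hat\psi=s^{-2}(s+M)^{3-r}$. The function $\psi$ is convex, positive for $t>0$, and zero at $0$. Thus $\psi(t)\ge\psi(1)t$ for $t\ge1$, which proves claim 3. ∎

### B. Persistent Switching

The factor $t$ in claim 3 comes from the third small slope. It makes the effect of a pulse grow before it decays, and it drives the next proof.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $r\ge3$. For every $M>0$ there are $\varepsilon,C_0>0$, depending only on $p,z,M$, with the following property. If all slopes are at most $M$ and at least three are at most $\varepsilon$, then the solution of (1) from $x_e$ stays in $\mathcal C$ and does not converge to the origin. Along this solution, the filter is active at arbitrarily late times and inactive at arbitrarily late times, and*

$$\limsup_{t\to\infty}h_0(x(t))\ge\frac{d\,\alpha_1}{C_0\,\alpha_2\cdots\alpha_r}. \tag{5}$$

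*Proof.* Take $\varepsilon\le\varepsilon_0$, and scale $x$ and $d$ so that $\alpha_1\kappa d=1$. From $x(0)=x_e$ we have $\eta=\kappa d-g*\sigma$. Hence

$$\dot\eta+\alpha_1\eta=1-g(0)\sigma-Q,\qquad Q:=g_1*\sigma. \tag{6}$$

Put $X=f_2*\sigma$. For $t\ge\tau_0$, Lemma 3 gives

$$Q(t)\ge\frac\kappa2X(t)-C_1\int_{t-\tau_0}^t\sigma. \tag{7}$$

Define

$$S(t)=\int_t^{t+1}\sigma,\qquad \mu=\frac1{4e(1+2C_1)}<1,$$

and call $t\ge0$ a *pulse time* if $S(t)\ge\mu$. We show that the set of pulse times is unbounded.

*Step 1: a condition that forces a pulse.* Suppose that $\eta(t_1)\ge0$ and

$$\int_0^{t_1}g_1(t-s)\sigma(s)\,ds\le\tfrac12\qquad\text{for }t\in[t_1,t_1+1]. \tag{8}$$

Then $Q\le\frac12+C_1S(t_1)$ on this interval. Solving (6) and using $\alpha_1\le1$ gives

$$\eta(t_1+s)\ge\frac{s}{2e}-2C_1S(t_1),\qquad 0\le s\le1.$$

Since $\sigma\ge\eta$, integration yields $S(t_1)\ge\frac1{4e}-2C_1S(t_1)$. So $t_1$ is a pulse time. In particular, $0$ is a pulse time.

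Assume for contradiction that the pulse times are bounded, and let $t_0$ be the largest. By continuity, $S(t_0)=\mu$ and $S(t)\le1$ for all $t\ge t_0$.

*Step 2: the filter becomes active.* Set $C_2=(r-1)2^{r+1}/\kappa$. Choose $L\ge\tau_0+2$ so large that $N:=\mu(L-1)/(eC_1)$ satisfies

$$\frac{\kappa N}2-C_1\tau_0\ge C_1+2,\qquad \log\frac N{C_2}\ge1,\qquad \frac{C_2}{1+\frac12\log(N/C_2)}\le\frac{2^{-r}}{\kappa}. \tag{9}$$

This choice depends only on $p,z,M$. Require also $\varepsilon\le1/(2L)$, and put $t_*=t_0+2L$.

On $I=[t_0+L,t_*]$, the pulse at $t_0$ and claim 3 of Lemma 3 give $X\ge N$. By (7) and (9), $Q\ge C_1+2$ on $I$. So (6) gives $\dot\eta\le-1$ at every point of $I$ where $0\le\eta\le1$.

Since $S(t_0+L)\le1$, we have $\eta\le1$ somewhere in $[t_0+L,t_0+L+1]$. It follows that $\eta<0$ on $(t_0+L+2,t_*]$. In particular,

$$\sigma=0\text{ on }[t_*-\tau_0,t_*],\qquad \eta(t_*)<0,\qquad X(t_*)\ge N.$$

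*Step 3: the active interval ends with a pulse.* If $\eta$ stayed negative after $t_*$, then $g*\sigma\to0$, so $\eta\to\kappa d>0$, which is impossible. Let $t_1=t_*+T$ be the first zero of $\eta$ after $t_*$. For $s\ge0$ define

$$Y(s)=\int_0^{t_*}f_2(t_*+s-u)\sigma(u)\,du,$$

so that $Y(s)=X(t_*+s)$ for $s\le T$. By Lemma 1, $e^{\alpha_2s}Y(s)$ is nondecreasing and $s^{2-r}e^{\alpha_2s}Y(s)$ is nonincreasing. The second assertion also uses that $(1+a/s)^{r-2}$ is nonincreasing in $s$ for $a=t_*-u\ge0$.

By (7), $Q(t_*+s)\ge\kappa Y(s)/2$ on $[0,T]$. Solving (6) between $t_*$ and $t_1$, with $\eta(t_*)<0=\eta(t_1)$, gives

$$\frac\kappa2\int_0^Te^{-\alpha_1(T-s)}Y(s)\,ds\le\int_0^Te^{-\alpha_1(T-s)}ds\le\frac{2T}{1+\alpha_1T}.$$

Insert $Y(s)\ge(s/T)^{r-2}e^{\alpha_2(T-s)}Y(T)$ on the left, and keep only the range $s\le T/2$. This gives

$$Y(T)\le\frac{C_2\,e^{-(\alpha_2-\alpha_1)T/2}}{1+\alpha_1T}\le\frac{C_2}{1+\alpha_2T/2}. \tag{10}$$

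On the other hand, $Y(T)\ge e^{-\alpha_2T}N$. Comparing with (10) gives $\alpha_2T\ge\log(N/C_2)\ge1$, so $T\ge1$. Then (9) and (10) give $Y(T)\le2^{-r}/\kappa$. Consequently,

$$Y(s)\le2^{r-2}Y(T)\le\frac1{4\kappa},\qquad T\le s\le T+1.$$

Since $\sigma=0$ on $[t_*-\tau_0,t_1]$, claim 2 of Lemma 3 bounds the integral in (8) by $2\kappa Y(t-t_*)\le\frac12$. By Step 1, $t_1$ is a pulse time. This contradicts the choice of $t_0$.

*Step 4: conclusions.* If $x(t)\to0$, then

$$S(t)\to\varphi(0)d=\alpha_2\cdots\alpha_r/\kappa\le\varepsilon^2M^{r-3}/\kappa.$$

For small $\varepsilon$ this limit is below $\mu$, which is impossible because the pulse times are unbounded. So $x(t)\not\to0$. As $A_0$ is Hurwitz, the filter cannot remain inactive from some time on. It is inactive at some time during every pulse.

To prove (5), note that $h_0=f_1*\sigma$ by (2). The function $\varphi(0)f_1$ is a probability density with mean $\sum_i1/\alpha_i\le r/\alpha_1$. At least half of its mass therefore lies in $[0,2r/\alpha_1]$. For every pulse time $t$,

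$$\int_t^{t+(2r+1)/\alpha_1}h_0\ge\frac{\mu}{2\varphi(0)}.$$

So $h_0\ge\mu/((4r+2)\alpha_2\cdots\alpha_r)$ somewhere in that interval. Undoing the normalisation $\alpha_1\kappa d=1$ gives (5). ∎

**Remark 1.** Under the hypotheses of Theorem 1, global stability requires a lower bound on the third smallest slope, whatever method is used to certify it. The gain $K^\star$ of [1, Prop. 2] avoids this obstruction because it changes with the slopes.

### C. Two Small Slopes Do Not Suffice

We use the planar result [7, Thm. 1 and Rem. 1]: for $n=r=2$, Hurwitz $p$ and $d>0$, the origin of (3) is globally exponentially stable for all positive slopes.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, $r=n\ge3$, and $p$ has real roots $-\beta_1,\dots,-\beta_{n-2}$, counted with multiplicity. If $n-2$ of the slopes equal $\beta_1,\dots,\beta_{n-2}$, then the origin is globally exponentially stable for all positive values of the other two.*

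*Proof.* Put $\vartheta(s)=\prod_i(s+\beta_i)$ and $q=\vartheta(D)y$. Then $q$ satisfies (3) with the quadratics $p/\vartheta$ and $\varphi/\vartheta$ and the offset $\vartheta(0)d$. Hence the $(q,\dot q)$ system is globally exponentially stable. It drives the Hurwitz system $\vartheta(D)y=q$, and $(y,\dots,y^{(n-3)},q,\dot q)$ are linear coordinates on the state space. ∎

## IV. Limit Cycles at Full Relative Degree

Theorem 1 does not identify the long-term motion. We now do so for $r=n$ when all slopes are small. We first prove boundedness, then analyse the slow and fast phases of one oscillation, and finally combine them into a contracting return map.

### A. Barrier Coordinates and Boundedness

Write $p(s)=s^n+\sum_{j<n}p_js^j$, so that $\kappa=p_0$. Expand $p$ in Newton form as $p=\varphi+\sum_{j=1}^n\pi_j\varphi_{j-1}$. The identity $p(A_0)=0$ and (4) give

$$\eta=p_0d-\sum_{j=1}^n\pi_jh_{j-1},\qquad g=\sum_{j=1}^n\pi_jf_j. \tag{11}$$

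**Proposition 2.** *Suppose Assumption 2 holds, $r=n$, and every root of $p$ has real part less than $-\alpha_n$. Then every $\pi_j$ is positive. For $d\ge0$, all solutions of (1) are bounded. For $d=0$, the origin is globally exponentially stable.*

*Proof.* The coefficient $\pi_j$ is a divided difference of $p$, so it equals $p^{(j-1)}(-\theta)/(j-1)!$ for some $\theta\in[\alpha_1,\alpha_n]$. This is a coefficient of the monic Hurwitz polynomial $p(s-\theta)$, and is therefore positive. Hence $g\ge0$, and (4) gives

$$0\le\sigma(t)\le(\eta^0(t))_+\le p_0d+Ce^{-\gamma t}\|x(0)-x_e\|$$

for some $\gamma>0$. This signal drives the Hurwitz system in (4), and $x_e=0$ when $d=0$. ∎

Thus the oscillation constructed below is caused by the positive margin $d$ between the origin and the constraint.

For the rest of the section, Assumptions 1 and 2 hold, $r=n\ge3$, and

$$\alpha_i=\rho\bar\alpha_i,\qquad 1=\bar\alpha_1\le\dots\le\bar\alpha_n, \tag{12}$$

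with the $\bar\alpha_i$ fixed. Limits refer to $\rho\to0$, and constants do not depend on $\rho$. In the proofs we scale to $d=1$. Since $\pi_j\to p_{j-1}>0$, we may assume that every $\pi_j$ is positive and $\pi_1\ge p_0/2$.

Introduce the coordinates $\xi_j=\rho^{1-j}h_{j-1}$ for $1\le j\le n$. Let $F$ be the bidiagonal matrix with diagonal entries $-\bar\alpha_j$ and ones above the diagonal. By (2) and (11),

$$\dot\xi=\rho F\xi+\rho^{1-n}e_n\sigma,\qquad \eta=p_0-\ell^\top\xi,\qquad \ell:=(\rho^{j-1}\pi_j)_{j}\to p_0e_1. \tag{13}$$

Put $E(\tau)=e^{F\tau}$. For $i\le j$, the entry $E_{ij}$ is the impulse response of $\prod_{l=i}^j(s+\bar\alpha_l)^{-1}$, and the other entries vanish. So $E\ge0$, and the orthant $\xi\ge0$ is invariant. With $\bar f:=E_{1n}$, we have

$$E_{1j}(\tau)\ge\tau^{j-1}/C\qquad(0\le\tau\le2), \tag{14}$$

$$E_{ij}(\tau)\le CE_{1j}(\tau)/\tau\ \ (i\ge2),\qquad \|E(\tau)\|\le C\bar f(\tau)\qquad(\tau\ge1). \tag{15}$$

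The first two bounds are Lemma 1 for the slopes $\bar\alpha_1,\dots,\bar\alpha_j$. For the last, all entries of $E(1)e_n$ are positive, so $E(1)e_j\le CE(1)e_n$. Multiplying by $e_1^\top E(\tau-1)$ gives $E_{1j}\le C\bar f$, and the preceding bound controls the other rows. We shall also use that $f_1(t)=\rho^{1-n}\bar f(\rho t)\ge t^{n-1}/C$ for $t\le2/\rho$.

### B. The Two Phases

In the slow phase the filter is active. After any large excursion, it brings the state back to the switching plane near the single point $e_1$.

**Lemma 4.** *Let $\xi^a\ge0$ satisfy $\Omega:=(E(1)\xi^a)_1>2$. There is a smallest $\tau\ge1$ such that $\xi:=E(\tau)\xi^a$ satisfies $\ell^\top\xi=p_0$, and then $\xi_1\le2$. As $\rho\to0$ and $\Omega\to\infty$, we have $\tau\to\infty$ and $\xi\to e_1$, uniformly in $\xi^a$.*

*Proof.* The time $\tau$ exists because $\ell^\top E(1)\xi^a\ge\pi_1\Omega>p_0$ and $E(\tau)\to0$. At that time,

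$$e^{1-\tau}\Omega\le\xi_1\le p_0/\pi_1\le2,$$

so $\tau\ge\log(\Omega/2)$. By (15), $\xi_i\le C/\tau$ for $i\ge2$. The equation $\ell^\top\xi=p_0$ then gives $\xi_1\to1$. ∎

In the fast phase the nominal controller acts for a bounded time. Let $\chi$ be the impulse response of $1/p$. The function $\chi^{(n-2)}$ is positive for small $t>0$, and its integral over $[0,\infty)$ is zero because $n\ge3$. Let $t_p$ be its first positive zero, and define

$$J=p_0\,\chi^{(n-3)}(t_p)=p_0\int_0^{t_p}\chi^{(n-2)}>0. \tag{16}$$

For $0<\delta\le\frac12$, consider the following compact convex subset of the switching plane:

$$U(\delta)=\{\xi\ge0:\ \ell^\top\xi=p_0,\ \ \xi_2\le1-\delta,\ \ \|\xi\|\le1/\delta\}.$$

**Lemma 5.** *Fix $\delta$. There is $L>t_p$ such that, for small $\rho$ and uniformly over $\xi(0)\in U(\delta)$:*

1. *$\eta<0$ on $[L,2/\rho]$;*
2. *$w:=\rho^{n-2}\xi(L)=(1-\xi_2(0))Je_n+o(1)$, and the set $\{t\in[0,L]:\eta(t)\ge0\}$ has measure $t_p+o(1)$;*
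3. *the map $\xi(0)\mapsto w$ has a Lipschitz constant independent of $\rho$.*

*Proof.* Put $v=1-\xi_2(0)\in[\delta,1]$. On $U(\delta)$ we have $\xi_1(0)=1+O(\rho)$, and (4) reads

$$\frac\eta\rho=\frac{\eta^0}\rho-g*\Big(\frac\eta\rho\Big)_+,\qquad \eta^0(t)=\ell^\top(I-E(\rho t))\,\xi(0). \tag{17}$$

Thus $|\eta^0(t)|\le C\rho t$ for all $t\ge0$. Uniformly on bounded intervals,

$$\frac{\eta^0(t)}\rho-vp_0t\to0,\qquad g(t)\to g_*(t):=\sum_{j=1}^np_{j-1}\frac{t^{n-j}}{(n-j)!}.$$

By Gronwall's inequality, $\eta/\rho-v\eta_*\to0$ uniformly on bounded intervals, where $\eta_*$ is the unique continuous solution of

$$\eta_*=p_0t-g_**(\eta_*)_+.$$

We now solve this equation. Since $1+\hat g_*=p(s)/s^n$, the equation without the positive part has the solution $p_0\chi^{(n-2)}$. Hence $\eta_*=p_0\chi^{(n-2)}$ on $[0,t_p]$. For $t\ge t_p$, consider

$$p_0t-\int_0^{t_p}g_*(t-s)\eta_*(s)\,ds.$$

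This function vanishes at $t_p$, and its derivative there is $p_0\chi^{(n-1)}(t_p)\le0$. It is strictly concave, because $\ddot g_*>0$ on $(0,\infty)$ when $n\ge3$. It is therefore negative for $t>t_p$, and so it equals $\eta_*$ there. Consequently $\eta_*>0$ on $(0,t_p)$, $\eta_*<0$ on $(t_p,\infty)$, and $\int(\eta_*)_+=J$.

For small $\rho$ it follows that $\int_0^{t_p}\sigma\ge\rho\delta J/2$. Since $g\ge\pi_1f_1\ge0$, equation (17) gives

$$\eta(t)\le C\rho t-\rho(t-t_p)^{n-1}/C,\qquad t_p\le t\le2/\rho.$$

As $n-1\ge2$, claim 1 holds for a large fixed $L$. By (13),

$$w=\rho^{n-2}E(\rho L)\xi(0)+\int_0^LE(\rho(L-s))e_n\,\frac{\sigma(s)}\rho\,ds. \tag{18}$$

Claim 2 follows from (18), the convergence of $\eta/\rho$, and the sign pattern of $\eta_*$.

Finally, on $[0,L]$ the forcing $\eta^0/\rho$ is linear in $\xi(0)$, with norm at most $CL$. Applying Gronwall's inequality to the difference of two solutions of (17), and then using (18), proves claim 3. ∎

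### C. The Limit Cycle

The two phases reinforce each other. The slow phase returns the output to its set point with a speed of order $\rho$. In arresting this motion, the nominal controller creates an $(n-1)$-th derivative of order $\rho$. The filter lets that derivative decay only over a time of order $1/\rho$, which produces an excursion of order $\rho^{2-n}$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $r=n\ge3$, and the slopes are given by (12). For all sufficiently small $\rho$, system (1) has an orbitally asymptotically stable periodic orbit $\gamma_\rho\subset\operatorname{Int}(\mathcal C)$ with the following properties.*

1. *With $J$ from (16), its peak and its period $T_\rho$ satisfy*

$$\max_{\gamma_\rho}h_0=\Big(J\max_{\tau\ge0}\bar f(\tau)+o(1)\Big)\frac d{\rho^{\,n-2}},\qquad T_\rho=\frac{n-2+o(1)}{\rho}\log\frac1\rho. \tag{19}$$

2. *The filter is inactive for a total time $t_p+o(1)$ in each period.*
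3. *Let $x_0\ne0$ belong to $\mathcal C$ for every $\rho>0$, or equivalently let $x_0\ne0$ satisfy $\zeta(x_0)\ge0$. There is $\rho_1(x_0)>0$ such that the solution from $x_0$ converges to $\gamma_\rho$ whenever $\rho<\rho_1(x_0)$.*

*Proof. The return map.* Fix $\delta$, and let $\xi(0)\in U(\delta)$. By Lemma 5, the filter is active on $[L,L+1/\rho]$ and

$$\xi_1(L+1/\rho)=\rho^{2-n}(E(1)w)_1\to\infty.$$

Apply Lemma 4 with $\xi^a=\xi(L)$. The first zero of $\eta$ after $L$ occurs at time $L+\tau/\rho$, at a state $\Pi(\xi(0))$ that tends uniformly to $e_1$. So $\Pi$ maps $U(\delta)$ into $U(\frac12)$ for small $\rho$.

*Contraction.* Take $\delta=\frac12$. Then $w$ lies in the convex set

$$W=\{w\ge0:\ w_n\ge J/4,\ \|w\|\le2J\}.$$

For $w\in W$, let $\tau(w)$ and $\xi=\Psi(w)$ be the time and state given by Lemma 4 for $\xi^a=\rho^{2-n}w$. Uniformly on $W$, we have $\tau\to\infty$, $\xi\to e_1$ and $\ell^\top F\xi\to-p_0$. The first crossing is thus transversal. By the implicit function theorem, $\Psi$ is differentiable, with Jacobian

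$$\Big(I-\frac{F\xi\,\ell^\top}{\ell^\top F\xi}\Big)\,\rho^{2-n}E(\tau).$$

The first factor tends to $I-e_1e_1^\top$. Since $\rho^{2-n}\bar f(\tau)w_n\le\xi_1\le2$, the bounds (15) show that $\rho^{2-n}E(\tau)$ is bounded and that its rows $2,\dots,n$ tend to zero. The Jacobian therefore tends to zero uniformly on $W$. By claim 3 of Lemma 5, $\Pi$ is a contraction of $U(\frac12)$ for small $\rho$.

Let $\gamma_\rho$ be the periodic orbit through its fixed point $\xi^\rho$. We have $\xi^\rho\to e_1$, and all entries of $\xi^\rho$ are positive because those of $E(\tau)e_n$ are. So $\xi^\rho$ is interior to $U(\frac12)$ relative to the switching plane, and the flow crosses the plane transversally there. Hence $\Pi$ is a contracting Poincaré map. The orbit is orbitally asymptotically stable, and it attracts every solution that meets $U(\frac12)$.

On $\gamma_\rho$, the slack $\sigma$ is nonnegative and not identically zero. A stable first-order lag driven by such a periodic input has a strictly positive periodic response. Applying this successively to $h_{n-1},\dots,h_0$ gives $\gamma_\rho\subset\operatorname{Int}(\mathcal C)$ for any order of the slopes.

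*Claims 1 and 2.* Start at $\xi^\rho$, so that $w=Je_n+o(1)$. The filter is active on $[L,L+\tau/\rho)$ and is inactive during part of $[0,L]$. So the least period is $T_\rho=L+\tau/\rho$, and claim 2 follows from Lemma 5.

On $[0,L]$ we have $h_0=(E(\rho t)\xi^\rho)_1+f_1*\sigma=O(1)$. Afterwards,

$$h_0(L+s/\rho)=\rho^{2-n}(E(s)w)_1,\qquad0\le s\le\tau.$$

Since $E$ is bounded and $\tau\to\infty$, the formula for the peak follows. At $s=\tau$, (15) gives

$$1+o(1)=\rho^{2-n}\bar f(\tau)(J+o(1)).$$

By Lemma 1, $1/C\le e^\tau\bar f(\tau)\le C\tau^{n-1}$ for $\tau\ge1$. Taking logarithms gives $\tau=(n-2+o(1))\log(1/\rho)$.

*Claim 3.* Write $\zeta(x_0)=(y_0,\dots,y_{n-1})^\top$. Each $h_j(x_0)$ equals $y_j$ plus a combination of $y_0,\dots,y_{j-1}$ whose coefficients are positive and tend to zero. This proves the stated equivalence. It also gives $\xi(0)\ge0$ and $\xi_{j+1}(0)\ge\rho^{-j}y_j$. We show in three cases that the solution meets $U(\frac12)$.

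(a) Suppose $y_j>0$ for some $j\ge1$. By (13) and (14), $\xi_1(t)\ge y_jt^j/C$ for $t\le2/\rho$. Since $\eta\le p_0-\pi_1\xi_1$, the filter is active on $[L',2/\rho]$ for some fixed $L'$, and $\xi_1(L'+1/\rho)\to\infty$. Lemma 4 with $\xi^a=\xi(L')$ brings the solution into $U(\frac12)$.

In the remaining cases $y_1=\dots=y_{n-1}=0$, and $y_0\ne1$ because $x_0\ne0$. Then

$$\xi(0)=y_0\,(1,\ \bar\alpha_1,\ \bar\alpha_1\bar\alpha_2,\ \dots,\ \bar\alpha_1\cdots\bar\alpha_{n-1})^\top$$

does not depend on $\rho$.

(b) Suppose $y_0<1$. On $[0,1]$ we have $\eta^0\to p_0(1-y_0)>0$ uniformly, and $\sigma\ge\eta^0-C\int_0^1\sigma$. Integration gives $\int_0^1\sigma\ge1/C$. Thus $\xi_1(t)\ge(f_1*\sigma)(t)\ge(t-1)^{n-1}/C$ for $1\le t\le2/\rho$, and we conclude as in (a).

(c) Suppose $y_0>1$. The filter is initially active, so the solution follows $\bar\xi(\tau)=E(\tau)\xi(0)$, with $\tau=\rho t$, until the first zero of $\eta$. Since $F\xi(0)=-y_0\bar\alpha_1\cdots\bar\alpha_ne_n$,

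$$\bar\xi_2-\bar\xi_1=\frac{d\bar\xi_1}{d\tau}=-y_0\bar\alpha_1\cdots\bar\alpha_n\bar f(\tau)<0\qquad(\tau>0).$$

So $\bar\xi_1$ decreases to zero and equals $1$ at a unique $\bar\tau>0$, where $\bar\xi_2(\bar\tau)<1$. As $\ell\to p_0e_1$, the state at the first zero of $\eta$ tends to $\bar\xi(\bar\tau)$. It therefore lies in $U(\delta)$ for some $\delta$ independent of $\rho$, and $\Pi$ sends it into $U(\frac12)$. ∎

By (19), the bound (5) has the correct order in $\rho$. Since only the ratio of the two time scales matters, the same cycle appears when the barrier is fixed and the nominal controller is made fast.

**Corollary 1.** *Suppose $d>0$ and $r=n\ge3$. Fix the slopes and a monic Hurwitz polynomial $p$ of degree $n$, and let the nominal mode have characteristic polynomial $\omega^np(s/\omega)$. For all large $\omega$, system (1) has an attracting periodic orbit in $\operatorname{Int}(\mathcal C)$ whose peak is asymptotic to a positive multiple of $d\,\omega^{n-2}$.*

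*Proof.* In the time variable $\omega t$, equation (3) has nominal polynomial $p$ and slopes $\alpha_i/\omega$. Apply Theorem 2 with $\rho=\alpha_1/\omega$. ∎

**Remark 2.** The oscillating example in [7, Sec. V] has relative degree one. Its vector field nevertheless coincides with (3) for the slopes $1,2,5$ and the nominal poles $-50,-100,-150$. Corollary 1 proves that such a cycle exists when these poles are scaled up far enough. It does not certify those particular values.

## V. The Flexible Two-Mass Example

We return to the system of [6], with the data of [1, Sec. V]. Here $n=r=4$, $d=0.01$ and $\varphi(s)=(s+\alpha)^4$. The linear quadratic regulator gives

$$p(s)=s^4+1.2314s^3+0.9582s^2+0.4378s+0.1.$$

### A. The Positive-Real Test at Small Slopes

The test of [1] requires $\operatorname{Re}\{p(j\omega)/\varphi(j\omega)\}>0$ at every frequency. From a frequency grid, [1] reports that it holds below $\alpha^\star=0.9138$. However, at $\omega=\alpha$,

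$$\operatorname{Re}\frac{p(j\alpha)}{(\alpha+j\alpha)^4}=-\frac{\alpha^4-0.9582\alpha^2+0.1}{4\alpha^4},$$

which is negative for $0<\alpha\le0.34$. The certified range therefore has a positive lower end as well. This corrects the numerical statement in [1] and leaves its theorems unaffected.

### B. The Resulting Oscillation

Failure of the test does not by itself imply instability [1, Rem. 1]. For small $\alpha$, Theorem 2 shows that global stability is in fact lost. The initial state $x_0=[5,5,0,0]^\top$ used in [1] has $\zeta(x_0)=(5.01,0,0,0)^\top\ge0$. Its trajectory therefore converges to a periodic orbit for every sufficiently small $\alpha$.

Evaluating the Taylor series of $\chi$ gives $t_p\approx2.68$ and $J\approx0.0827$. Moreover, $\bar f(\tau)=\tau^3e^{-\tau}/6$ has maximum $4.5e^{-3}$. As $\alpha\to0$, the peak of $h_0$ thus grows like $d/\alpha^2$, with leading coefficient about $0.0185$. The period is asymptotic to $(2/\alpha)\log(1/\alpha)$.

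This behaviour differs from the divergence observed for large $\alpha$. The nominal decay rate is about $0.1758$, so Proposition 2 shows that all solutions are bounded for $\alpha\le0.17$. In the same range, setting $d=0$ makes the origin globally exponentially stable.

## VI. Conclusions

Consider a stabilising linear gain and a minimum-phase affine constraint of relative degree at least three that holds strictly at the origin. We proved that three sufficiently small slopes, with the others bounded, always destroy global stability, and that two need not. For full relative degree and a small common scale of the slopes, the loop has a safe attracting limit cycle whose peak grows without bound as the tuning becomes more cautious. Its leading constant is determined by the impulse responses of the two modes.

We have not computed sharp thresholds for the onset of oscillation. We also leave open whether the bound $M$ in Theorem 1 can be removed, and when the non-convergent solution is bounded if $r<n$.
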